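\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lema}[thm]{Lemma}
\newtheorem{hyp}[thm]{Hypothesis}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{obs}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\newcommand{\PI}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Quadratic programming with several quadratic constraints in Hilbert spaces}
\author{Claude}
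\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nonconvex quadratic programs in a Hilbert space, with finitely many quadratic equality or inequality constraints and without compactness or closed range assumptions. For one constraint, and for two constraints in a complex space, we characterize the operators for which a minimizer exists for all right-hand sides and all linear terms in the sum of their ranges. For any number of constraints, the same conditions characterize the existence of a minimizer that comes from a saddle point of the Lagrangian. For one constraint, the result enlarges the set of data in a theorem of Gonzalez Zerbo, Maestripieri and Mart\'{\i}nez Per\'{\i}a. It also corrects that theorem: an example shows that a further condition is needed.
\end{abstract}

\section{Introduction}

Quadratically constrained quadratic programming (QCQP) includes trust region subproblems, constrained least squares and many problems from control theory. In finite dimensions, problems with one constraint are well understood \cite{More,HLS}, and strong duality extends to two constraints in complex variables \cite{FY,BE}. In infinite dimensions the infimum may fail to be attained even for a coercive objective, because the feasible set need not be weakly closed. Existence theorems based on Legendre forms are given in \cite{DT}, global optimality conditions in \cite{BB}, and results on the convexity and closedness of joint ranges in \cite{CFM}.

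Let $A,B_1,\dots,B_m$ be bounded selfadjoint operators on a real or complex Hilbert space $\HH$, and let $J\subseteq\{1,\dots,m\}$. We consider the following QCQP.

\begin{prob}\label{pb}
Given $a,b_1,\dots,b_m\in\HH$ and $\beta\in\RR^m$, put
\[
f(x)=\PI{Ax}{x}+2\real\PI{a}{x},\qquad g_j(x)=\PI{B_jx}{x}+2\real\PI{b_j}{x}.
\]
Minimize $f(x)$ subject to $g_j(x)\leq\beta_j$ for $j\in J$ and $g_j(x)=\beta_j$ for $j\notin J$.
\end{prob}

We ask for which operators there is a solution for all data in
\[
\DD:=R(A)+\DD_B,\qquad\text{where}\qquad \DD_B:=R(B_1)+\dots+R(B_m).
\]
The closest earlier work is that of Gonzalez Zerbo, Maestripieri and Mart\'{\i}nez Per\'{\i}a \cite{GMM}, which builds on \cite{GMMls,GMMpen}. They treat one constraint in a complex space, with $A$ and $B=B_1$ indefinite, $a\in\DD$ and $b\in R(B)$. Their main theorem \cite[Thm.~4.10]{GMM} lists three conditions: $A+\la B$ is positive semidefinite on a nondegenerate interval $[\la_-,\la_+]$, both nullspaces $N_\pm=N(A+\la_\pm B)$ are nontrivial, and a range identity holds along the interval. These conditions are necessary. However, Example \ref{ex} shows that they are not sufficient, contrary to the statement in the arXiv version of \cite{GMM}. We prove that what is missing is exactly
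\[
\HH=N_\pm+(BN_\pm)^\perp,
\]
and that the four conditions give solutions for all $b\in\DD$, not only for $b\in R(B)$.

This is the case $m=1$ of our main result, Theorem \ref{main}, which holds for every $m$ and $J$ and assumes nothing about the signs of the operators. It concerns \emph{certified} solutions, those which come from a saddle point of the Lagrangian. Such solutions exist for all data in $\DD$ if and only if three conditions hold:
\begin{itemize}
\item the set of multipliers for which the Lagrangian is convex is bounded and has interior points;
\item each extreme ray of the cone generated by the quadratic forms is attained on a subspace of at least a specified dimension;
\item a range identity like that of \cite{GMM} holds on $\HH$ and also on the subspace attached to every face of that cone.
\end{itemize}
For $m=1$, and for $m=2$ in a complex space, the word ``certified'' can be omitted, so existence itself is characterized (Corollary \ref{cor12}). In the other cases the conditions are sufficient for existence, but we do not characterize existence in the presence of a duality gap.

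In finite dimensions, large multiplicities are known to be sufficient for the absence of a duality gap, under a tensor product structure or for a polyhedral set of multipliers \cite{Beck,WK1}. The faces of the cone mentioned above are used in \cite{WK2} to describe convex hulls of epigraphs. Those works assume that some combination of the matrices is positive definite, and then attainment is not an issue. In Hilbert spaces, the existence of a positive semidefinite combination of several operators is studied in \cite{GMMks}. Our inductions over faces follow the idea of facial reduction of Borwein and Wolkowicz \cite{BW}.

Section \ref{sec2} fixes the notation, formulates the conditions and proves a density result. Section \ref{sec3} discusses certified solutions and shows that the conditions make the joint range of $f,g_1,\dots,g_m$ closed and convex. Section \ref{sec4} proves their necessity and the main theorem, and then returns to the case of one constraint.

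\section{Some results on operator pencils with several parameters}\label{sec2}

We write $R(T)$ and $N(T)$ for the range and the nullspace of an operator $T$. All dimensions are taken over $\RR$, also when $\HH$ is complex. For data in $\DD$, the functions $f$ and $g_j$ are invariant under translations by $\DD^\perp$. We therefore replace $\HH$ by the closure of $\DD$ and assume throughout that
\[
\DD^\perp=N(A)\cap N(B_1)\cap\dots\cap N(B_m)=\{0\}.
\]
Let $e_0,\dots,e_m$ be the standard basis of $\RR^{m+1}$. For $\mu\in\RR^{m+1}$, $\la\in\RR^m$ and $x,y\in\HH$, set
\[
T_\mu=\mu_0A+\sum_{j=1}^m\mu_jB_j,\qquad A_\la=T_{(1,\la)},\qquad
q(x,y)=\big(\real\PI{T_{e_j}x}{y}\big)_{j=0}^m,
\]
and $q(x)=q(x,x)$. Let $\Gamma$ be the convex cone generated by the $e_j$ with $j\in J$, so that $\Gamma=\{0\}$ if $J=\varnothing$. Let $C$ be the closed convex cone generated by $q(\HH)\cup\Gamma$. For a cone $\Phi\subseteq\RR^{m+1}$, write $\Phi^*=\{\mu:\mu\cdot s\geq0\text{ for all }s\in\Phi\}$. The set of multipliers is
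\[
\Lambda:=\{\la:(1,\la)\in C^*\}=\{\la\in\RR^m: A_\la\geq0,\ \la_j\geq0\text{ for }j\in J\}.
\]
The role of the indefiniteness of $B$ is played by the property
\begin{equation}\label{indef}
\mu\in C^*,\ \mu_0=0\quad\Longrightarrow\quad\mu=0.
\end{equation}
For $J=\varnothing$ this says that $\{B_1,\dots,B_m\}$ is weakly indefinite in the sense of \cite{GMMks}.

\begin{lema}\label{lemI}
\begin{enumerate}[label=\roman*)]
\item Property \eqref{indef} holds if and only if the projection of $C$ onto the last $m$ coordinates is $\RR^m$.
\item If $\Lambda\neq\varnothing$, then \eqref{indef} holds if and only if $\Lambda$ is bounded.
\item If $\Lambda$ is bounded and has interior points, then $\mu_0>0$ for all $\mu\in C^*\setminus\{0\}$.
\end{enumerate}
\end{lema}

\begin{proof}
A convex cone differs from $\RR^m$ exactly when it lies in a closed half-space, which gives i). The recession cone of the closed convex set $\Lambda$ is $\{\nu:(0,\nu)\in C^*\}$, which gives ii). For iii), let $\mu\in C^*$ with $\mu_0\leq0$. For each $\la\in\Lambda$, the vector $\mu-\mu_0(1,\la)$ is in $C^*$, so it vanishes by \eqref{indef}. Since $\Lambda$ has more than one point, $\mu=0$.
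\end{proof}

\begin{hyp}\label{hyp}
The set $\Lambda$ has interior points.
\end{hyp}

We assume this for the rest of the section. Fix an interior point $\rho$, and put $\sigma=(1,\rho)$, $M=A_\rho$ and $\|x\|_M=\PI{Mx}{x}^{1/2}$. As $\sigma$ is interior to $C^*$, there is $\kappa>0$ with $|s|\leq\kappa\,\sigma\cdot s$ for $s\in C$. Hence $C$ has a compact base, and polarization gives
\begin{equation}\label{bound}
|q(x,y)|\leq\kappa\|x\|_M\|y\|_M,\qquad x,y\in\HH.
\end{equation}
In particular, $\|x\|_M=0$ implies $x\in\DD^\perp=\{0\}$.

Let $\KK$ be the completion of $(\HH,\|\cdot\|_M)$, regarded as a real Hilbert space with inner product $[x,y]=\sigma\cdot q(x,y)$. The inclusion $\HH\subseteq\KK$ is continuous. This is the classical setting of spaces with two norms \cite{Lax}, and it is equivalent to the reduction by $M^{1/2}$ used in \cite{GMM}. By \eqref{bound}, the form $q$ and the functionals
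\[
\ell_c(x):=\real\PI{c}{x},\qquad c\in\DD,
\]
extend continuously to $\KK$, with $q(\KK)\subseteq C$. Also, each $T_\mu$ extends to a bounded operator $\widehat T_\mu:\KK\to\HH$.

A \emph{face} of $C$ is a convex subcone $\Phi\ni0$ such that $s,s'\in C$ and $s+s'\in\Phi$ imply $s,s'\in\Phi$. Then $\Phi=C\cap\spn\Phi$, so $\Phi$ is closed. The one-dimensional faces are the \emph{extreme rays}. If $\mu\in\Phi^*$, then $\Phi\cap\mu^\perp$ is again a face of $C$, and it is said to be \emph{exposed in} $\Phi$. Define
\[
\HH_\Phi=\{x\in\HH:q(x)\in\Phi\},\qquad \KK_\Phi=\{y\in\KK:q(y)\in\Phi\}.
\]
The identity $q(x+y)+q(x-y)=2q(x)+2q(y)$ shows that these are closed subspaces of $\HH$ and $\KK$, respectively, and that $q(x,y)\in\spn\Phi$ for $x,y\in\KK_\Phi$. If $\HH$ is complex, so is $\HH_\Phi$. We denote by $P_\Phi$ the orthogonal projection of $\HH$ onto $\HH_\Phi$, and by $\overline{\HH_\Phi}$ the closure of $\HH_\Phi$ \emph{in $\KK$}.

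A proper subface of a face lies in a nontrivial supporting hyperplane of that face \cite[Thm.~11.6, Cor.~18.1.3]{Rock}. So every face $\Phi$ is reached by a chain
\begin{equation}\label{chain}
C=\Phi_0\supsetneq\Phi_1\supsetneq\dots\supsetneq\Phi_h=\Phi,\qquad
\Phi_k=\Phi_{k-1}\cap(\mu^k)^\perp,\quad\mu^k\in\Phi_{k-1}^*.
\end{equation}
The vectors $\mu^k$ are linearly independent, because $\mu^1,\dots,\mu^{k-1}$ vanish on $\Phi_{k-1}$ and $\mu^k$ does not. The least possible $h$ is the \emph{depth} $h(\Phi)$. It is an analogue of Sturm's singularity degree \cite{Sturm}.

Finally, for $\mu\in\Phi^*$, let $\mc R(\Phi,\mu)$ be the set of limits in $\HH$ of the convergent sequences $(P_\Phi T_\mu x_n)$ with $x_n\in\HH_\Phi$ and $(q(x_n))$ bounded.

\begin{defn}
The \emph{multiplicity condition} holds if
\begin{equation}\label{mult}
\dim\HH_\Phi\geq m+1-h(\Phi)
\end{equation}
for every extreme ray $\Phi$ of $C$ that is not contained in $\Gamma$. The \emph{range condition} holds if
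\begin{equation}\label{range}
P_\Phi T_\mu(\HH_\Phi)=P_\Phi(\DD)\cap\mc R(\Phi,\mu)
\end{equation}
for every face $\Phi$ of $C$ and every $\mu\in\Phi^*$.
\end{defn}

Neither condition depends on $\rho$. To work with \eqref{range} we use, for $c\in\DD$, the equation
\begin{equation}\label{normal}
\mu\cdot q(y,v)=\ell_c(v)\qquad\text{for every }v\in\HH_\Phi.
\end{equation}
Its solutions $y\in\overline{\HH_\Phi}$ are the minimizers on $\overline{\HH_\Phi}$ of the convex function $\mu\cdot q-2\ell_c$.

\begin{lema}\label{lemR}
Let $\Phi$ be a face and $\mu\in\Phi^*$.
\begin{enumerate}[label=\roman*)]
\item Identity \eqref{range} holds if and only if, for every $c\in\DD$, equation \eqref{normal} has a solution in $\HH_\Phi$ whenever it has one in $\overline{\HH_\Phi}$.
\item If $\mu$ vanishes on $\Phi$, then \eqref{range} holds.
\item If $\mu$ is positive on $\Phi\setminus\{0\}$, then \eqref{normal} has exactly one solution in $\overline{\HH_\Phi}$, and \eqref{range} reads $P_\Phi T_\mu(\HH_\Phi)=P_\Phi(\DD)$.
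\end{enumerate}
\end{lema}

\begin{proof}
The sequence $(q(x_n))$ is bounded exactly when $(x_n)$ is bounded in $\KK$. Weak compactness and the continuity of $\widehat T_\mu$ then give
\begin{equation}\label{Rhat}
\mc R(\Phi,\mu)=P_\Phi\widehat T_\mu\big(\overline{\HH_\Phi}\big).
\end{equation}
Since \eqref{normal} means $P_\Phi\widehat T_\mu y=P_\Phi c$, i) follows. In ii), the left side of \eqref{normal} vanishes, so $0$ is a solution if there is any. In iii), $\mu\cdot q$ is coercive on $\overline{\HH_\Phi}$, because $C$ has a compact base.
\end{proof}

\begin{obs}\label{obsW}
The operator $W=M^{1/2}$ extends to an isometry of $\KK$ onto $\HH$. For $\la\in\Lambda$, let $D$ be the bounded solution of $A_\la^{1/2}=WD$. Then $A_\la=WDD^*W$, and \eqref{Rhat} gives $\mc R(C,(1,\la))=R(WDD^*)$. So for $\Phi=C$ and $\mu=(1,\la)$, identity \eqref{range} is $R(A_\la)=\DD\cap R(WDD^*)$. This is the identity introduced in \cite{GMM}.
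\end{obs}

Passing to $\KK$ could create null vectors of the pencil that are not limits of null vectors in $\HH$. The range condition rules this out.

\begin{prop}\label{dense}
If the range condition holds, then $\KK_\Phi=\overline{\HH_\Phi}$ for every face $\Phi$.
\end{prop}

\begin{proof}
The claim is true for $C$. By \eqref{chain}, it suffices to assume it for $\Phi$ and prove it for $\Psi=\Phi\cap\mu^\perp$, where $\mu\in\Phi^*$. Let $S$ be the positive semidefinite operator on $\KK_\Phi$ with $[Sy,v]=\mu\cdot q(y,v)$. Then $N(S)=\KK_\Psi$. Lemma \ref{lemR} yields four facts, in which $x\in\HH_\Phi$ and $t>0$.
\begin{enumerate}[label=(\alph*)]
\item $Sx\in\HH_\Phi$, since $Sx$ solves \eqref{normal} for $(\Phi,\sigma)$ and $c=T_\mu x$.
\item $(S+t)^{-1}x\in\HH_\Phi$, since it solves \eqref{normal} for $(\Phi,\mu+t\sigma)$ and $c=Mx$.
\item If $y\in\KK_\Phi$ and $Sy\in\HH_\Phi$, then $y\in\HH_\Phi+\KK_\Psi$, since $y$ solves \eqref{normal} for $(\Phi,\mu)$ and $c=MSy$.
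\item The $\KK$-orthogonal projection of $x$ onto $\overline{\HH_\Psi}$ is in $\HH_\Psi$, since it solves \eqref{normal} for $(\Psi,\sigma)$ and $c=Mx$.
\end{enumerate}
Put $\KK'=\KK_\Phi\ominus\overline{\HH_\Psi}$, $\HH'=\HH\cap\KK'$ and $Z=\KK_\Psi\cap\KK'$. We must show that $Z=\{0\}$.

The subspace $\HH'$ is closed in $\HH$. By (d), it is the projection of $\HH_\Phi$ onto $\KK'$, so it is dense in $\KK'$. Also $\HH'\cap Z=\HH_\Psi\cap\KK'=\{0\}$. Since $\KK'$ reduces $S$, (a) and (b) show that $S$ and $(S+t)^{-1}$ leave $\HH'$ invariant. By the closed graph theorem, $S$ is bounded on $(\HH',\|\cdot\|)$.

The space $E=\{y\in\KK':Sy\in\HH'\}$ is complete for the norm $\|y\|_M+\|Sy\|$. By (c) and (d), $E=\HH'+Z$. Thus $(x,z)\mapsto x+z$ is a bounded bijection from $(\HH',\|\cdot\|)\times(Z,\|\cdot\|_M)$ onto $E$. The open mapping theorem gives $\kappa'>0$ with
\begin{equation}\label{apriori}
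\|x\|\leq\kappa'\big(\|x\|_M+\|Sx\|\big),\qquad x\in\HH'.
\end{equation}
Take $u\in\HH'$ and set $x_t=t(S+t)^{-1}u\in\HH'$. Then $\|x_t\|_M\leq\|u\|_M$ and $Sx_t=t(u-x_t)$. By \eqref{apriori},
\[
(1-\kappa't)\|x_t\|\leq\kappa'\big(\|u\|_M+t\|u\|\big).
\]
Hence, along some sequence $t\to0$, $x_t$ converges weakly in $\HH$ to a vector $x\in\HH'$ with $Sx=0$. So $x\in\HH'\cap Z=\{0\}$. For $z\in Z$ we have $[u-x_t,z]=t^{-1}[x_t,Sz]=0$, and therefore $[u,z]=\lim[x_t,z]=0$. As $\HH'$ is dense in $\KK'$, we get $Z=\{0\}$.
\end{proof}

\section{Quadratically constrained quadratic programming with several constraints}\label{sec3}

Write $g=(g_1,\dots,g_m)$. A feasible point $x$ of Problem \ref{pb} is a \emph{certified solution} if there is $\la\in\Lambda$ such that
\begin{equation}\label{kkt}
A_\la x=-\Big(a+\sum_{j=1}^m\la_jb_j\Big)\qquad\text{and}\qquad\la\cdot\big(g(x)-\beta\big)=0.
\end{equation}
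The first equation says that $x$ minimizes the convex function $f+\la\cdot g$ on $\HH$. So every feasible $y$ satisfies $f(y)\geq f(y)+\la\cdot(g(y)-\beta)\geq f(x)$, and $x$ is indeed a solution.

The converse below is a version of the S-lemma, cf.\ \cite{More,FY,BE} and \cite[Thm.~3.3]{GMM}. The Appendix proves it in the form needed here.

\begin{thm}\label{slemma}
Assume \eqref{indef}. If $m=1$, or if $m=2$ and $\HH$ is complex, then every solution to Problem \ref{pb} is certified.
\end{thm}

For the rest of this section assume Hypothesis \ref{hyp}. Call a map $F:\HH\to\RR^{m+1}$ \emph{admissible} if $F=F(0)+q+L$, where each component of $L$ is a functional $\ell_c$ with $c\in\DD$. Such a map extends continuously to $\KK$, and its translates $F(x+\cdot)$, $x\in\HH$, are admissible. For data in $\DD$ the map $F=(f,g)$ is admissible, and the values of $f$ on the feasible set are the numbers $t$ with $(t,\beta)\in F(\HH)+\Gamma$.

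We compare $F(\HH)+\Gamma$ with $F(\HH)+C$. The identity
\begin{equation}\label{convex}
\theta F(x)+(1-\theta)F(y)=F\big(\theta x+(1-\theta)y\big)+\theta(1-\theta)q(x-y)
\end{equation}
shows that the latter set is convex. This approach to the convexity of quadratic images goes back to Ramana and Goldman \cite{RG}.

\begin{prop}\label{closed}
If the range condition holds, then $F(\HH)+C$ is closed for every admissible $F$.
\end{prop}

\begin{proof}
Let $F(x_n)+s_n\to p$, with $x_n\in\HH$ and $s_n\in C$. Since $\sigma\cdot F$ is coercive on $\KK$, we may assume that $x_n$ converges weakly in $\KK$ to some $y$. Then $F(x_n)=F(y)+q(x_n-y)+o(1)$, so $p\in F(y)+C$. It therefore suffices to prove that, for every face $\Phi$ and every admissible $F$,
\[
F(\KK_\Phi)+\Phi\subseteq\Omega_\Phi:=F(\HH_\Phi)+\Phi.
\]

We use induction on $\dim\Phi$, the case $\Phi=\{0\}$ being trivial. The set $\Omega_\Phi$ is convex by \eqref{convex}, and its closure contains $F(\KK_\Phi)+\Phi$ by Proposition \ref{dense}. Let $p=F(y)+s$, with $y\in\KK_\Phi$ and $s\in\Phi$. We may assume that $p$ is on the relative boundary of $\Omega_\Phi$. Then there is a vector $\mu$, not constant as a functional on $\Omega_\Phi$, with $\mu\cdot p=\inf\mu\cdot\Omega_\Phi$. It follows that $\mu\in\Phi^*$, that $\mu\cdot s=0$, and that $y$ minimizes $\mu\cdot F$ on $\KK_\Phi$.

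The face $\Psi=\Phi\cap\mu^\perp$ is smaller than $\Phi$. Otherwise $\mu\cdot F$ would be affine and bounded below on $\HH_\Phi$, and $\mu$ would be constant on $\Omega_\Phi$. By Lemma \ref{lemR}, the function $\mu\cdot F$ on $\KK_\Phi$ also has a minimizer $x\in\HH_\Phi$. Subtracting the equations \eqref{normal} for $x$ and $y$ gives $\mu\cdot q(y-x)=0$, so $y-x\in\KK_\Psi$. The induction hypothesis for $\Psi$ and $F(x+\cdot)$ now gives $p\in F(x+\HH_\Psi)+\Psi\subseteq\Omega_\Phi$.
\end{proof}

Next we show that the multiplicity condition allows $C$ to be replaced by $\Gamma$. Treating one ray at a time would require one dimension more than \eqref{mult} provides. The following lemma saves that dimension by using two rays together.

\begin{lema}\label{tworays}
Let $\Phi$ be a face contained in an $n$-dimensional subspace $Y\subseteq\RR^{m+1}$, and let $F=F(0)+q+L$, with $L$ real linear and $L(\HH_\Phi)\subseteq Y$. Let $\Psi_1\neq\Psi_2$ be rays exposed in $\Phi$, with $\dim\HH_{\Psi_i}\geq n-1$ for $i=1,2$. Then
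\[
F(\HH_\Phi)+\Psi_1\subseteq F(\HH_\Phi).
\]
\end{lema}

\begin{proof}
Translation by $x\in\HH_\Phi$ replaces $L$ by $L+2q(x,\cdot)$ and preserves the hypotheses. So we may assume that $F(0)=0$, and need only show that a given $s_1\in\Psi_1\setminus\{0\}$ is in $F(\HH_\Phi)$.

Fix $s_2\in\Psi_2\setminus\{0\}$. As both rays are exposed in $\Phi$, there are $\nu^1,\nu^2\in\Phi^*$ with $\nu^i\cdot s_k=\delta_{ik}$. The projection $\pi(v)=v-(\nu^1\cdot v)s_1-(\nu^2\cdot v)s_2$ maps $Y$ onto a subspace of dimension $n-2$. Choose real subspaces $V_i\subseteq\HH_{\Psi_i}$ of dimension $n-1$. The form $\nu^i\cdot q$ is positive semidefinite on $\HH_\Phi$, positive definite on $V_i$, and zero on the other subspace. Hence, for $z=z_1+z_2\in V_1\oplus V_2$,
\[
F_i(z):=\nu^i\cdot F(z)=\nu^i\cdot q(z_i)+\nu^i\cdot Lz,
\]
and $F_1+F_2$ is coercive on $V_1\oplus V_2$. With $t_1=1$ and $t_2=0$, the set
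\[
X=\{z\in V_1\oplus V_2:\ \pi F(z)=0,\ F_1(z)\leq t_1,\ F_2(z)\leq t_2\}
\]
is compact and contains $0$. Among the minimizers on $X$ of
\[
\varphi(z)=\nu^2\cdot Lz_1+\nu^1\cdot Lz_2,
\]
choose a point $z$ that maximizes $F_1+F_2$.

Suppose that $F_1(z)<t_1$. For $w\in V_1$ we have $\pi F(z+w)=\pi(2q(z,w)+Lw)$. This is a linear map from $V_1$ to $\pi(Y)$, so it vanishes at some $w\neq0$. Changing the sign of $w$ if necessary, we have $\delta:=\nu^2\cdot Lw\leq0$. Along $z+\tau w$, $\tau>0$, both $F_2$ and $\varphi$ change by $\tau\delta$, while $F_1$ tends to $+\infty$. So there is $\tau>0$ with $F_1(z+\tau w)=t_1$, and then $z+\tau w\in X$. The minimality of $\varphi(z)$ forces $\delta=0$. But then $z+\tau w$ is a minimizer of $\varphi$ with a larger value of $F_1+F_2$, a contradiction.

Thus $F_1(z)=t_1$. The same argument with the indices exchanged gives $F_2(z)=t_2$. Since $\pi F(z)=0$, we conclude that $F(z)=s_1$.
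\end{proof}

\begin{prop}\label{absorb}
If the multiplicity condition holds, then $F(\HH)+\Gamma=F(\HH)+C$ for every admissible $F$.
\end{prop}

\begin{proof}
Introduce variables $u_j\in\RR^{m+1}$, $j\in J$, and add $\sum_{j\in J}|u_j|^2e_j$ to both $q$ and $F$. The cone $C$ is unchanged, the new $q$ vanishes only at $0$, and the range of the new $F$ is $F(\HH)+\Gamma$. Moreover, \eqref{mult} now holds for all extreme rays, because an extreme ray contained in $\Gamma$ is spanned by some $e_j$ with $j\in J$. So we may assume that $J=\varnothing$.

We prove the following claim by induction on $\dim\Phi$. The proposition is the case $\Phi=C$, $Y=\RR^{m+1}$.
\begin{quote}
Let $\Phi$ be a face, $Y\supseteq\Phi$ a subspace with $\dim Y\leq m+1-h(\Phi)$, and $F=F(0)+q+L$ with $L$ real linear and $L(\HH_\Phi)\subseteq Y$. Then $F(\HH_\Phi)+\Phi\subseteq F(\HH_\Phi)$.
\end{quote}
As in Lemma \ref{tworays}, it suffices to assume $F(0)=0$ and to show that each $s\in\Phi\setminus\{0\}$ is in $F(\HH_\Phi)$.

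If $\dim\Phi=1$, then $\dim\HH_\Phi\geq\dim Y$, so $Lz\in\RR s$ for some nonzero $z\in\HH_\Phi$. Since $q(z)$ is a positive multiple of $s$, the equation $F(\tau z)=s$ has a real root $\tau$.

Let $\dim\Phi\geq2$. By Straszewicz's theorem \cite[Thm.~18.7]{Rock}, a compact convex set in finite dimensions is the closed convex hull of its exposed points. Hence the convex cone generated by the rays exposed in $\Phi$ is dense in $\Phi$. So there are at least two such rays, and this cone contains the relative interior $\ri\Phi$. Each such ray $\Psi$ has $h(\Psi)\leq h(\Phi)+1$, and thus $\dim\HH_\Psi\geq\dim Y-1$. Repeated use of Lemma \ref{tworays} gives
\begin{equation}\label{riabs}
F(\HH_\Phi)+\ri\Phi\subseteq F(\HH_\Phi).
\end{equation}

Consider the subspace $U=L(\HH_\Phi)+\RR s$ of $Y$. Suppose first that it contains a point $v=\theta s-Lz$ of $\ri\Phi$, with $z\in\HH_\Phi$. For small $\varepsilon>0$,
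\[
s-F(\varepsilon z)=(1-\varepsilon\theta)s+\varepsilon\big(v-\varepsilon q(z)\big)\in\ri\Phi,
\]
and \eqref{riabs} gives $s\in F(\HH_\Phi)$.

If instead $U\cap\ri\Phi=\varnothing$, there is $\mu$ that vanishes on $U$ and is positive on $\ri\Phi$ \cite[Thm.~11.2]{Rock}. Put $\Psi=\Phi\cap\mu^\perp$ and $Y'=Y\cap\mu^\perp$. Then $s\in\Psi\subsetneq\Phi$, $L(\HH_\Psi)\subseteq Y'$, and $\dim Y'=\dim Y-1\leq m+1-h(\Psi)$. The induction hypothesis gives $s\in F(\HH_\Psi)$.
\end{proof}

Under both conditions, then, $F(\HH)+\Gamma$ is closed and convex. For two functions on $\RR^n$, $n\geq2$, whose Hessians have a positive definite combination, closedness and convexity of the joint range is a theorem of Polyak \cite{Polyak}.

\section{Necessary and sufficient conditions for solvability with all data}\label{sec4}

We begin with necessity. In the next four statements we assume:
\begin{equation}\label{univ}
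\begin{gathered}
\text{Problem \ref{pb} has a certified solution}\\
\text{for all $a\in\DD$, $b_1,\dots,b_m\in\DD_B$ and $\beta\in\RR^m$.}
\end{gathered}
\end{equation}
The first one extends \cite[Lemma 4.3\,i)]{GMM}.

\begin{lema}\label{necL}
The set $\Lambda$ is bounded and has interior points.
\end{lema}

\begin{proof}
Take $b_1=\dots=b_m=0$. By \eqref{kkt}, $\Lambda\neq\varnothing$ and $\DD=\bigcup_{\la\in\Lambda}R(A_\la)$. Since every $\beta$ is feasible, $C$ projects onto $\RR^m$, so $\Lambda$ is bounded by Lemma \ref{lemI}.

If $\Lambda$ has no interior points, there is $\beta\neq0$ such that $\la\cdot\beta$ is constant on $\Lambda$. Let $x$ be a certified solution for this $\beta$ and $a=0$, with multiplier $\la$. Then $f(x)=-\la\cdot\beta$, and every $\la'\in\Lambda$ satisfies
\[
0\leq\PI{A_{\la'}x}{x}=f(x)+\la'\cdot g(x)\leq(\la'-\la)\cdot\beta=0.
\]
So $x\perp R(A_{\la'})$ for every $\la'\in\Lambda$, and $x\in\DD^\perp=\{0\}$. Thus $0$ is feasible, which means $(0,\beta)\in\Gamma$. The same holds for $-\beta$, which is impossible.
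\end{proof}

Hence Hypothesis \ref{hyp} holds. If $\Phi\neq C$ is a face, then the vector $\mu^1$ in \eqref{chain} is a positive multiple of some $(1,\la)$, by Lemma \ref{lemI}. So $\HH_\Phi\subseteq N(A_\la)$ and $P_\Phi A_\la=0$. Consequently,
\begin{equation}\label{DB}
P_\Phi(\DD)=P_\Phi(\DD_B)\qquad\text{for every face }\Phi\neq C.
\end{equation}

\begin{lema}\label{bdry}
Let $F=(f,g)$, with data as in \eqref{univ}, and let $p$ be in the closure of $F(\HH)+C$. If $\mu\cdot p\leq\inf_\HH\mu\cdot F$ for some $\mu\in C^*\setminus\{0\}$, then $p\in F(\HH)+\Gamma$.
\end{lema}

\begin{proof}
Write $p=(p_0,\beta)$. Let $x$ be a certified solution for $\beta$, with multiplier $\la$, and put $p'=(f(x),\beta)\in F(x)+\Gamma$. Since $\mu\cdot p\leq\mu\cdot p'$ and $\mu_0>0$, we have $p_0\leq f(x)$. By \eqref{kkt}, $p'$ minimizes the functional $(1,\la)$ on $F(\HH)+C$, and hence on its closure. This gives $f(x)\leq p_0$. So $p=p'$.
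\end{proof}

\begin{prop}\label{necM}
The multiplicity condition holds.
\end{prop}

\begin{proof}
Let $\Phi$ be an extreme ray not contained in $\Gamma$, spanned by $s$. As $C$ projects onto $\RR^m$, we have $\Phi\neq C$. Take a chain \eqref{chain} with $h=h(\Phi)\geq1$, and put $Y=\{\mu^1,\dots,\mu^h\}^\perp$. Then $C\cap Y=\Phi$ and $\dim(Y\cap s^\perp)=m-h$.

Suppose that $\dim\HH_\Phi\leq m-h$. Since $\DD$ is dense, \eqref{DB} gives $P_\Phi(\DD_B)=\HH_\Phi$. So every real linear functional on $\HH_\Phi$ is the restriction of some $\ell_c$ with $c\in\DD_B$. We can therefore choose $L:\HH\to Y\cap s^\perp$, with components of this form, that is injective on $\HH_\Phi$.

For $F=q+L$ we have $s\in F(0)+C$ and $\mu^1\cdot F=\mu^1\cdot q\geq0=\mu^1\cdot s$. By Lemma \ref{bdry}, $s=q(x)+Lx+\gamma$ with $x\in\HH$ and $\gamma\in\Gamma$. Then $q(x)+\gamma\in C\cap Y=\Phi$, so $x\in\HH_\Phi$ and $\gamma\in\Phi\cap\Gamma=\{0\}$. Now $Lx\in\RR s\cap s^\perp=\{0\}$. Hence $x=0$ and $s=0$, a contradiction.
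\end{proof}

\begin{prop}\label{necR}
The range condition holds.
\end{prop}

\begin{proof}
Let $\Phi$ be a face and $\mu\in\Phi^*$. By Lemma \ref{lemR}, we may assume that $\mu$ does not vanish on $\Phi$. Given $c\in\DD$ and a solution $y\in\overline{\HH_\Phi}$ of \eqref{normal}, we must find a solution in $\HH_\Phi$.

If $\Phi=C$, put $w=e_0/\mu_0$. If $\Phi\neq C$, choose $w\in\Phi$ with $\mu\cdot w=1$, and use \eqref{DB} to assume that $c\in\DD_B$. In both cases $w\in\spn\Phi$: for $\Phi=C$, note that $C^*$ contains no line by Lemma \ref{lemI}, so $C$ spans $\RR^{m+1}$. The map
\[
F=q-2\ell_c(\cdot)\,w
\]
comes from data as in \eqref{univ}, and $y$ minimizes $\mu\cdot F=\mu\cdot q-2\ell_c$ on $\overline{\HH_\Phi}$.

Lemma \ref{bdry} applies to $p=F(y)$. If $\Phi=C$ we use the vector $\mu$. Otherwise we use $\mu^1$ from \eqref{chain}, since $\mu^1\cdot F=\mu^1\cdot q$ is nonnegative and vanishes at $y$. So $F(y)=F(x)+\gamma$ with $x\in\HH$ and $\gamma\in\Gamma$. Then $q(x)+\gamma\in C\cap\spn\Phi=\Phi$, which gives $x\in\HH_\Phi$ and $\gamma\in\Phi$. Hence $\mu\cdot F(x)\leq\mu\cdot F(y)$, and $x$ solves \eqref{normal}.
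\end{proof}

We can now prove the main theorem.

\begin{thm}\label{main}
Let $A,B_1,\dots,B_m$ be bounded selfadjoint operators with trivial common nullspace on a real or complex Hilbert space, and let $J\subseteq\{1,\dots,m\}$. The following are equivalent:
\begin{enumerate}[label=\roman*)]
\item Problem \ref{pb} has a certified solution for all $a,b_1,\dots,b_m\in\DD$ and $\beta\in\RR^m$;
\item Problem \ref{pb} has a certified solution for all $a\in\DD$, $b_1,\dots,b_m\in\DD_B$ and $\beta\in\RR^m$;
\item $\Lambda$ is bounded and has interior points, and the multiplicity condition \eqref{mult} and the range condition \eqref{range} hold.
\end{enumerate}
\end{thm}

\begin{proof}
Clearly i) implies ii). Lemma \ref{necL} and Propositions \ref{necM} and \ref{necR} show that ii) implies iii).

Assume iii), take data in $\DD$ and $\beta\in\RR^m$, and let $F=(f,g)$. By \eqref{convex} and Propositions \ref{closed} and \ref{absorb}, the set $\Omega=F(\HH)+\Gamma=F(\HH)+C$ is closed and convex. So the set $\{t:(t,\beta)\in\Omega\}$ of feasible values of $f$ is closed. It is nonempty by Lemma \ref{lemI}, and it is bounded below because $\sigma\cdot F$ is. Hence there is a solution $x$.

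The point $p=(f(x),\beta)$ is on the boundary of $\Omega$, so it minimizes some functional $\mu\neq0$ on $\Omega$. Since $\Omega+C=\Omega$, we have $\mu\in C^*$, and by Lemma \ref{lemI} we may take $\mu=(1,\la)$ with $\la\in\Lambda$. As $p-F(x)\in\Gamma$,
\[
\mu\cdot F(x)\leq\mu\cdot p\leq\inf_\HH\mu\cdot F.
\]
Both inequalities are therefore equalities, which is \eqref{kkt}.
\end{proof}

\begin{cor}\label{cor12}
Let $m=1$, or let $m=2$ and $\HH$ be complex. The following are equivalent:
\begin{enumerate}[label=\roman*)]
\item Problem \ref{pb} has a solution for all $a,b_j\in\DD$ and $\beta\in\RR^m$;
\item Problem \ref{pb} has a solution for all $a\in\DD$, $b_j\in\DD_B$ and $\beta\in\RR^m$;
\item $\Lambda$ is bounded and has interior points, $q(\HH)+\Gamma$ is closed, and the range condition holds.
\end{enumerate}
\end{cor}

\begin{proof}
Under i) or ii), every $\beta$ is feasible when the $b_j$ vanish. So \eqref{indef} holds, and all solutions are certified by Theorem \ref{slemma}.

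It remains to restate the multiplicity condition when $\Lambda$ is bounded and has interior points. Every extreme ray $\Phi$ then has $1\leq h(\Phi)\leq m$, and in the present cases $\HH_\Phi\neq\{0\}$ implies $\dim\HH_\Phi\geq m$. So \eqref{mult} is equivalent to $\HH_\Phi\neq\{0\}$. The multiplicity condition thus says that all extreme rays of $C$ lie in $q(\HH)+\Gamma$. By Lemma \ref{dines}, this set is a convex cone, and its closure is $C$. Since $C$ is generated by its extreme rays, the condition holds exactly when $q(\HH)+\Gamma=C$.
\end{proof}

For one constraint the conditions can be written out. Below, $W$ and $D$ are as in Remark \ref{obsW}, and $N_\pm=N(A+\la_\pm B)$.

\begin{cor}\label{cor1}
Let $m=1$ and $J=\varnothing$, let $B=B_1$ be indefinite, and fix $\beta\in\RR$. Problem \ref{pb} has a solution for all $a\in R(A)+R(B)$ and $b\in R(B)$ if and only if:
\begin{enumerate}[label=\roman*)]
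\item $\{\la:A+\la B\geq0\}=[\la_-,\la_+]$, with $\la_-<\la_+$;
\item $N_-\neq\{0\}$ and $N_+\neq\{0\}$;
\item $R(A+\la B)=\big(R(A)+R(B)\big)\cap R(WDD^*)$ for all $\la\in[\la_-,\la_+]$;
\item $\HH=N_-+(BN_-)^\perp=N_++(BN_+)^\perp$.
\end{enumerate}
In that case it has a solution for all $a,b\in R(A)+R(B)$ and all right-hand sides. If $A$ is also indefinite, the same is true for $J=\{1\}$, with $\la_->0$ added to i).
\end{cor}

\begin{proof}
As $B$ is indefinite, $g$ takes every real value. Given $\beta'$, choose $x_0$ with $g(x_0)=\beta'-\beta$. Translation by $x_0$ turns the data $(a,b,\beta')$ into $(a+Ax_0,b+Bx_0,\beta)$. So, as in \cite[Prop.~4.1]{GMM}, fixing $\beta$ is no restriction, and Corollary \ref{cor12} applies.

Under i), $C^*$ is generated by $(1,\la_-)$ and $(1,\la_+)$. The nonzero faces of $C$ are $C$ and the two rays $\Phi_\pm=C\cap(1,\la_\pm)^\perp$, and $\HH_{\Phi_\pm}=N_\pm$. So the multiplicity condition is ii). By Remark \ref{obsW}, the range condition on $C$ is iii).

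For $P=P_{\Phi_\pm}$ we have $PT_\mu=(\mu_1-\la_\pm\mu_0)PB$ and $P(\DD)=R(PB)$. By Lemma \ref{lemR}, the range condition on $\Phi_\pm$ says that $PB(N_\pm)=R(PB)$, that is, $\HH=N_\pm+N(PB)$. This is iv).

Finally, let $A$ be indefinite and $J=\{1\}$. The interval $\{\la:A+\la B\geq0\}$ does not contain $0$, so $\Lambda$ is nonempty only if $\la_->0$. In that case $\Lambda$ and $C$ are the same as for $J=\varnothing$, and neither extreme ray contains $e_1$.
\end{proof}

Conditions i)--iii) are those of \cite[Thm.~4.10]{GMM}, where their necessity is proved. Condition iv) says that the pairs $(B,N_\pm)$ are compatible in the sense of \cite{CMS}. By Lemma \ref{lemR}, it is automatic if both $N_\pm$ are finite dimensional or if $M$ is invertible. In general it does not follow from the other three.

\begin{exa}\label{ex}
Let $\HH=\CC\oplus\ell^2\oplus\ell^2$, and let $\Delta$ be the diagonal operator on $\ell^2$ with entries $1/n$. Define $A$ and $B$ by setting, for $x=(\xi,u,v)$,
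\[
\PI{Bx}{x}=|\xi|^2-\|v-\Delta u\|^2-\|v\|^2,\qquad\PI{(A+2B)x}{x}=|\xi|^2+\PI{\Delta v}{v}.
\]
With $\tau=2-\la$,
\[
\PI{A_\la x}{x}=(1-\tau)|\xi|^2+\tau\|v-\Delta u\|^2+\tau\|v\|^2+\PI{\Delta v}{v}.
\]
So $A$ and $B$ are indefinite and $[\la_-,\la_+]=[1,2]$. Also $N_-=\CC\oplus0\oplus0$ and $N_+=0\oplus\ell^2\oplus0$. Thus $N(A)\cap N(B)=\{0\}$, and i) and ii) hold.

To check iii), put $r=\tau(v-\Delta u)$ and $w=\tau u+v$. Then
\[
A_\la x=\big((1-\tau)\xi,\,-\Delta r,\,2r+\Delta w\big).
\]
For $\tau>0$ the map $(u,v)\mapsto(r,w)$ is bijective, because $\tau+\Delta$ is invertible. Let $\mc E=\{(-\Delta r,2r+\Delta w):r,w\in\ell^2\}$. Then $R(A_\la)=\CC\oplus\mc E$ for all $\la\in(1,2)$, so this subspace is $\DD$. At the endpoints,
\[
R(A_1)=0\oplus\mc E=\DD\cap N_-^\perp,\qquad R(A_2)=\CC\oplus0\oplus R(\Delta)=\DD\cap N_+^\perp.
\]
Since $WDD^*=A_\la^{1/2}D^*$, we have $R(A_\la)\subseteq R(WDD^*)\subseteq N(A_\la)^\perp$, and iii) follows.

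Now let $z=(1/n)_{n\geq1}\in\ell^2\setminus R(\Delta)$, and take
\[
a=(0,0,-\Delta z)\in\DD,\qquad b=0,\qquad\beta=-\|z\|^2.
\]
With $\alpha=2\|z\|^2-\PI{\Delta z}{z}$,
\[
f(x)+2\big(g(x)-\beta\big)=\alpha+|\xi|^2+\PI{\Delta(v-z)}{v-z}.
\]
So $f\geq\alpha$ wherever $g\leq\beta$. At the points $(\|z-\Delta u\|,u,z)$ we have $g=\beta$ and $f=\alpha+\|z-\Delta u\|^2$. As $R(\Delta)$ is dense, the infimum is $\alpha$, both for the equality and for the inequality constraint. A minimizer would satisfy $g(x)=\beta$, $\xi=0$ and $v=z$, and hence $\Delta u=z$. So neither problem has a solution.
\end{exa}

The step that fails in the proof of \cite[Thm.~4.10]{GMM} is, in the notation used there, the case $\gamma=\kappa$, $\PI{Gw_0}{w_0}<\nu$. A vector of $N(I-\kappa G)$ is added to $w_0$, and this does not preserve the equation $(I+\kappa G)y=u_0$.

\subsection{Final remarks}

\begin{enumerate}[wide,labelwidth=!,labelindent=0pt]
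\item Theorem \ref{main} also settles the case of unrestricted data. For $m=1$ and $b\in R(B)$, compare \cite[Thm.~4.11]{GMM}.

\begin{thm}
Problem \ref{pb} has a certified solution for all $a,b_j\in\HH$ and $\beta\in\RR^m$ if and only if $\Lambda$ is bounded, $A_\la$ is invertible for some $\la\in\Lambda$, and the multiplicity condition holds.
\end{thm}

\begin{proof}
Suppose that certified solutions always exist. Taking $b_j=0$ in \eqref{kkt} gives $\DD=\HH$. Theorem \ref{main} applies, and \eqref{range} for $(C,\sigma)$ gives $R(M)=\HH$.

Conversely, let $A_\la$ be invertible with $\la\in\Lambda$. Any $\rho$ close to $\la$ with $\rho_j>0$ for $j\in J$ is interior to $\Lambda$, and $M=A_\rho$ is invertible. Then $\DD=\HH=\KK$, the range condition holds by Lemma \ref{lemR}, and Theorem \ref{main} applies.
\end{proof}

\item The bound in \eqref{mult} cannot be replaced by a number that depends only on $m$. Let $m=2$ and $J=\varnothing$. Take the points $p_{-1}=(-1,0)$, $p_0=(0,0)$ and $p_k=(1/k,1/k^2)$, $k\geq1$, and an interior point $p$ of their convex hull. On the Hilbert sum $\HH=\bigoplus_{k\geq-1}\RR^{d_k}$, with $d_k\geq1$ for $k\neq0$, define the operators by $q(x)=\sum_k|x_k|^2(1,p_k-p)$.

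Here $A=I$, $\Lambda$ is bounded, and the extreme rays of $C$ are spanned by the vectors $(1,p_k-p)$. The ray with $k=0$ has depth $2$, and the others have depth $1$. So certified solutions exist for all data exactly when $d_0\geq1$ and $d_k\geq2$ for all $k\neq0$.

\item The word ``certified'' cannot be omitted for two constraints in a real space. Let $\HH=\RR^2$, identified with $\CC$, let $A=I$ and $J=\varnothing$, and let the forms of $B_1,B_2$ be the real and imaginary parts of $x^2$. For any data, $g-\beta$ has winding number $2$ on large circles, so it has a zero. Since $f$ is coercive, a solution always exists. However, every extreme ray has $h(\Phi)=\dim\HH_\Phi=1$, so \eqref{mult} fails.
\end{enumerate}

\section{Appendix: Proof of Theorem \ref{slemma}}

We use the following classical fact \cite{Dines,FY}.

\begin{lema}\label{dines}
Let $Q$ be a pair of quadratic forms on a real vector space, or a triple of Hermitian forms on a complex one. Then the range of $Q$ is a convex cone.
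\end{lema}

\begin{proof}
Given $x$ and $y$, write $Q(\zeta_1x+\zeta_2y)=\Theta(\zeta\zeta^*)$, with $\Theta$ real linear on the selfadjoint $2\times2$ matrices. These form a space of dimension $3$ in the real case and $4$ in the complex case. So $\Theta(X)=0$ for some $X$ with largest eigenvalue $1$. Then $I-X=\zeta\zeta^*$ for some $\zeta$, and $Q(x)+Q(y)=\Theta(I-X)$ is a value of $Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{slemma}]
Regard $\HH$ as a space over $\mathbb F$, where $\mathbb F=\RR$ if $m=1$ and $\mathbb F=\CC$ if $m=2$. Replace each inequality by $g_j(x)+|u_j|^2=\beta_j$, with a new variable $u_j\in\mathbb F$. This does not change $C$ or $\Lambda$, and solutions and certified solutions of the two problems correspond. So we may assume that $J=\varnothing$.

Let $q_B$ consist of the last $m$ components of $q$. By Lemma \ref{dines} and \eqref{indef}, $q_B(\HH)=\RR^m$. For each signed coordinate vector $d$ of $\RR^m$, fix $z$ with $q_B(z)=d$. Given $x\in\HH$, we can multiply $z$ by a unimodular scalar so that $Dg(x)z=\theta d$ with $\theta\geq0$. Indeed, for $m=2$ a choice of phase cancels the other coordinate, and in both cases we then choose the sign. Thus
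\[
g(x+\tau z)=g(x)+(\tau^2+\theta\tau)d,
\]
and for $t\geq0$ the equation $\tau^2+\theta\tau=t$ has a root in $[0,\sqrt t\,]$. Correcting one coordinate at a time, we find a feasible point within distance $\kappa|g(x)-\beta|^{1/2}$ of $x$, for a constant $\kappa$ independent of $x$.

Let $x_0$ be a solution. There is no $z$ with $q(z)=-e_0$. Otherwise $g(tz)=O(t)$ as $t\to\infty$, so there would be feasible points $tz+O(t^{1/2})$, at which $f=-t^2+O(t^{3/2})$.

Write $F=(f,g)$ and $F(x_0+x)-F(x_0)=q(x)+Lx$. On $\HH\oplus\mathbb F$ consider the forms $Q(x,\zeta)=q(x)+L(\bar\zeta x)$. For $\zeta\neq0$,
\[
Q(x,\zeta)=|\zeta|^2\big(F(x_0+x/\zeta)-F(x_0)\big),
\]
which differs from $-e_0$ because $x_0$ is optimal. So $-e_0$ is outside the range of $Q$, which is a convex cone by Lemma \ref{dines}. By separation, there is $\mu\neq0$ with $\mu_0\geq0$ and $\mu\cdot Q\geq0$. Taking $\zeta=0$ gives $\mu\in C^*$, so $\mu_0>0$ by \eqref{indef}. Taking $\zeta=1$ shows that $x_0$ minimizes $\mu\cdot F$ on $\HH$. Hence $x_0$ is certified.
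\end{proof}

\begin{thebibliography}{99}

\bibitem{Beck} A. Beck, Quadratic matrix programming, SIAM J. Optim. 17 (2007), 1224--1238.

\bibitem{BE} A. Beck, Y. C. Eldar, Strong duality in nonconvex quadratic optimization with two quadratic constraints, SIAM J. Optim. 17 (2006), 844--860.

\bibitem{BB} E. M. Bednarczuk, G. Bruccola, On global solvability of a class of possibly nonconvex QCQP problems in Hilbert spaces, arXiv:2302.07004.

\bibitem{BW} J. M. Borwein, H. Wolkowicz, Regularizing the abstract convex program, J. Math. Anal. Appl. 83 (1981), 495--530.

\bibitem{CFM} M. Contino, G. Fongi, S. Muro, Polyak's theorem on Hilbert spaces, arXiv:2107.10905.

\bibitem{CMS} G. Corach, A. Maestripieri, D. Stojanoff, Oblique projections and Schur complements, Acta Sci. Math. (Szeged) 67 (2001), 337--356.

\bibitem{Dines} L. L. Dines, On the mapping of quadratic forms, Bull. Amer. Math. Soc. 47 (1941), 494--498.

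\bibitem{DT} V. V. Dong, N. N. Tam, On the solution existence of nonconvex quadratic programming problems in Hilbert spaces, arXiv:1604.04841.

\bibitem{FY} A. L. Fradkov, V. A. Yakubovich, The S-procedure and duality relations in nonconvex problems of quadratic programming, Vestnik Leningrad Univ. Math. 6 (1979), 101--109.

\bibitem{GMMls} S. Gonzalez Zerbo, A. Maestripieri, F. Mart\'{\i}nez Per\'{\i}a, Indefinite least squares with a quadratic constraint, arXiv:2201.02442.

\bibitem{GMMpen} S. Gonzalez Zerbo, A. Maestripieri, F. Mart\'{\i}nez Per\'{\i}a, Linear pencils and quadratic programming problems with a quadratic constraint, arXiv:2201.02439.

\bibitem{GMM} S. Gonzalez Zerbo, A. Maestripieri, F. Mart\'{\i}nez Per\'{\i}a, Quadratic programming with one quadratic constraint in Hilbert spaces, arXiv:2303.05204 (March 2023).

\bibitem{GMMks} S. Gonzalez Zerbo, A. Maestripieri, F. Mart\'{\i}nez Per\'{\i}a, Krein--\v{S}mul'jan theorem revisited, arXiv:2507.17525.

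\bibitem{HLS} Y. Hsia, G.-X. Lin, R.-L. Sheu, A revisit to quadratic programming with one inequality quadratic constraint via matrix pencil, arXiv:1312.1400.

\bibitem{Lax} P. D. Lax, Symmetrizable linear transformations, Comm. Pure Appl. Math. 7 (1954), 633--647.

\bibitem{More} J. J. Mor\'e, Generalizations of the trust region problem, Optim. Methods Softw. 2 (1993), 189--209.

\bibitem{Polyak} B. T. Polyak, Convexity of quadratic transformations and its use in control and optimization, J. Optim. Theory Appl. 99 (1998), 553--583.

\bibitem{RG} M. Ramana, A. J. Goldman, Quadratic maps with convex images, RUTCOR research report, Rutgers University, 1994.

\bibitem{Rock} R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

\bibitem{Sturm} J. F. Sturm, Error bounds for linear matrix inequalities, SIAM J. Optim. 10 (2000), 1228--1248.

\bibitem{WK1} A. L. Wang, F. K{\i}l{\i}n\c{c}-Karzan, On the tightness of SDP relaxations of QCQPs, arXiv:1911.09195.

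\bibitem{WK2} A. L. Wang, F. K{\i}l{\i}n\c{c}-Karzan, On semidefinite descriptions for convex hulls of quadratic programs, arXiv:2403.04752.

\end{thebibliography}

\end{document}
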